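\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\srg}{srg}
\DeclareMathOperator{\ssrg}{ssrg}
\newcommand{\Rc}{\rad_{\rm clm}}
\newcommand{\Rf}{\rad_{\rm fclm}}
\newcommand{\Rs}{\rad_{\rm fclm+ss^*}}

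\begin{document}
\title{Radii of Subregularity under Calm Perturbations:\\ Rigidity and a Characterization of Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gfrerer and Kruger showed by an example that subregularity can survive all small firmly calm semismooth* perturbations without being strong. We determine how far this goes. A continuous function between nonzero Banach spaces $X$ and $Y$ can behave in this way if and only if $X$ is Asplund and $\dim Y=1$. For all other pairs of spaces, the radius of every continuous function equals its modulus of strong subregularity. The same equality holds for closed-graph mappings that are monotone or whose values separate no ball. For general closed-graph mappings, we give primal formulas for the calm and firmly calm radii in Banach spaces, and for the firmly calm semismooth* radius in Asplund spaces.
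\end{abstract}

\section{Introduction}

A radius theorem measures the smallest perturbation that deprives a mapping of a given regularity property. The subject goes back to Dontchev, Lewis \& Rockafellar \cite{DLR}, who treated metric regularity; see \cite{GK2} for the Asplund space case. Strong regularity and strong subregularity were added in \cite{DR}. Strong subregularity is particularly robust: it persists under every perturbation whose calmness modulus is below the modulus of strong subregularity \cite{CDK,DR}.

Subregularity itself can be destroyed by a smooth perturbation with zero derivative \cite{Gfr}. Its radii for Lipschitz, semismooth and smooth perturbations were studied in finite dimensions in \cite{DGKO}. Zheng \& Ng \cite{ZN} considered calm and calm subsmooth perturbations. For mappings with convex graph, they showed that stability under the latter class forces regularity or strong subregularity.

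Our starting point is the work of Gfrerer \& Kruger \cite{GK}, which introduced \emph{firmly calm} functions and extended the \emph{semismooth*} property of \cite{GO} to infinite dimensions. In Asplund spaces, \cite[Theorem~5.5]{GK} expresses the firmly calm radius through coderivatives. The authors observed that this radius is seldom positive in the absence of strong subregularity. They therefore passed to perturbations that are also semismooth*, and bounded the new radius from both sides. The gain is exhibited by the function $x\sin(1/x)$ on the line, for which the two radii are $0$ and $1$ \cite[Example~5.9]{GK}.

We show that this gain is confined to a narrow class of mappings. It disappears for all single-valued closed-graph mappings into a space of dimension at least two, for all closed-graph monotone operators, and for all continuous real functions on a non-Asplund space (Theorem~\ref{Trig}). For each mapping in these classes, the classical lower bound by the modulus of strong subregularity is already exact. In the remaining case of real functions on Asplund spaces, the gain does occur: for
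\[
F(x)=\|x\|\sin\ln\|x\|
\]
on a nonzero Banach space $X$, the firmly calm semismooth* radius is $1$ if $X$ is Asplund and $0$ otherwise.

These results rest on primal formulas for the radii (Theorem~\ref{Trad}). For closed-graph mappings between arbitrary Banach spaces, the calm and firmly calm radii coincide and are determined by the boundaries of the values. Stability under firmly calm semismooth* perturbations has a geometric consequence. If the values have empty interior, then the set of scales at which a ray meets the graph must be a Lipschitz function of the ray, for all rays of small slope. Unless the mapping is strongly subregular, its graph then contains hypersurfaces transversal to the rays, which is incompatible with values of codimension two. For a continuous real function in infinite dimensions, one obtains a hypersurface enclosing a bounded body. In a non-Asplund space this body can be touched by a function for which every point is a sharp saddle, and the contact yields a destabilizing perturbation.

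Section~\ref{Spre} fixes the notation and lists the external results used. Section~\ref{Sarc} introduces the primal tools. The main theorems and examples are in Section~\ref{Srad}, and the proofs of the theorems occupy Section~\ref{Sproof}.

\section{Preliminaries}\label{Spre}

\paragraph{Notation and basic conventions}
Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $F:X\toto Y$ has closed graph. The reference point is translated to the origin, so $0\in F(0)$. Products carry the sum norm and their duals the maximum norm. We write $B_\rho(x)$ for an open ball, $\Sp_X$ for the unit sphere, and $t_+:=\max\{t,0\}$. Infima over the empty set equal $+\infty$, and the supremum of an empty set of positive numbers is $0$. A Banach space is \emph{Asplund} if all its separable subspaces have separable duals.

\paragraph{Subregularity, calmness, and semismoothness*}
The mapping $F$ is \emph{subregular} (at the origin) if, for some $c>0$, one has $c\,d(x,F^{-1}(0))\le d(0,F(x))$ for all $x$ near $0$. It is \emph{strongly subregular} if the modulus
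\[
\ssrg F:=\liminf_{0\ne x\to0}\frac{d(0,F(x))}{\|x\|}
\]
is positive.

All perturbations $f:X\to Y$ satisfy $f(0)=0$. Such a function is \emph{calm} if $\clm f:=\limsup_{x\to0}\|f(x)\|/\|x\|$ is finite. It is \emph{firmly calm} if it is calm and locally Lipschitz on a punctured neighbourhood of $0$.

For $\delta\ge0$, a functional $z^*$ is a \emph{$\delta$-normal} to a set $\Omega$ at $z\in\Omega$ if
\[
\ang{z^*,z'-z}\le(\delta+o(1))\|z'-z\|\quad\text{as }\Omega\ni z'\to z.
\]
Following \cite[Definitions~4.1 and~4.4]{GK}, we call $f$ \emph{semismooth*} if, for each $\eps>0$, there is a $\delta>0$ such that $|\ang{z^*,z}|\le\eps\|z\|$ whenever $z\in\gph f\cap B_\delta(0)$ and $z^*$ is a $\delta$-normal of norm one to $\gph f$ at $z$.

\paragraph{Radii}
For a class $\mathcal P$ of perturbations, put
\[
\rad_{\mathcal P}F:=\inf\{\clm f\mid f\in\mathcal P,\ F-f\text{ is not subregular}\}.
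\]
The calm, firmly calm, and firmly calm semismooth* functions give the radii
\[
\Rc F\le\Rf F\le\Rs F.
\]
These classes are symmetric, so the sign of $f$ is immaterial.

\paragraph{External results}
Besides Ekeland's variational principle, we use the following facts.
\begin{itemize}
\item[(E1)] \cite[Theorem~3.49]{Mor} Let $\varphi$ be a real Lipschitz function on an Asplund space, and $\varphi(b)-\varphi(a)>\beta$. Then, at some points arbitrarily close to $[a,b]$, it has Fr\'echet subgradients $z^*$ with $\ang{z^*,b-a}>\beta$.
\item[(E2)] \cite[Section~1.3.3]{Mor} Let $\Omega$ be a nonempty closed set in a Banach space, $z^*$ a Fr\'echet subgradient of $d(\cdot,\Omega)$ at $c$, and $\delta>0$. Then $z^*$ is a $\delta$-normal to $\Omega$ at a point $z'$ with $\|z'-c\|\le d(c,\Omega)+\delta$.
\item[(E3)] \cite{BS} In an infinite-dimensional normed space, the unit sphere is a Lipschitz retract of the closed unit ball.
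\item[(E4)] \cite[Theorem~1]{Ste} Let $E$ be a separable Banach space with nonseparable dual. There are norm-one functionals $e^*_\omega$, $\omega\in\{0,1\}^{\mathbb N}$, and vectors $e_t\in E$, indexed by finite binary words, such that $\|e_t\|\le2$ and
\[
|\ang{e^*_\omega,e_t}-\mathbf 1_{[t]}(\omega)|\le1/10\quad\text{for all }t,\omega.
\]
Here $[t]$ is the set of sequences beginning with $t$.
\end{itemize}

\section{Slow arcs and the scale mapping}\label{Sarc}

For $s\in\R$, $z\in X\times Y$ and $\ga>0$, set
\begin{gather*}
F_s(u):=e^{-s}F(e^su),\qquad \Sigma(z):=\{s\in\R\mid e^sz\in\gph F\},\\
D_\ga:=\{(u,v)\in X\times Y\mid 1/2<\|u\|<2,\ \|v\|<\ga\|u\|\}.
\end{gather*}
Thus $s\in\Sigma(u,v)$ exactly when $v\in F_s(u)$. The \emph{scale mapping} $\Sigma$ has closed graph.

\begin{definition}
An \emph{$\eps$-arc} with centre $s_0$ and radius $r\in(0,1]$ is an $\eps$-Lipschitz function $\zeta=(u,v):[s_0-r,s_0+r]\to X\times Y$ such that $e^s\zeta(s)\notin\gph F$ for all $s$ in its domain.
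\end{definition}

Geometrically, $s\mapsto e^s\zeta(s)$ is an almost radial curve avoiding the graph. We consider two conditions.
\begin{itemize}
\item[$(A_\ga)$] There are $\eps>0$ and $\bar s\in\R$ such that every $\eps$-arc with centre $s_0<\bar s$, radius $r$ and $\zeta(s_0)\in D_\ga$ satisfies
\begin{equation}\label{arc}
d\big(v(s_0),F_{s_0}(u(s_0))\big)\ge\eps r.
\end{equation}
\item[$(L_\ga)$] There are $L>0$ and $\bar s\in\R$ such that
\begin{equation}\label{lip}
d(s,\Sigma(z'))\le L\|z-z'\|\quad\text{whenever }[z,z']\subset D_\ga,\ s\in\Sigma(z),\ s<\bar s.
\end{equation}
\end{itemize}
Both become weaker as $\ga$ decreases. We say that $F$ has \emph{thin values} if $F(x)$ has empty interior for all $x\ne0$ near $0$.

\begin{lemma}\label{Lscale}
\begin{enumerate}
\item Condition $(A_\ga)$ implies \eqref{lip}, with suitable $L$ and $\bar s$, for pairs $z,z'$ with the same $X$-component.
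\item If $F$ has thin values, then $(A_\ga)$ implies $(L_\ga)$.
\item Condition $(L_\ga)$ implies $(A_{\ga'})$ for all $\ga'\in(0,\ga)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) together. Take $\eps$ and $\bar s$ from $(A_\ga)$. In case (ii), decrease $\bar s$ so that $F_s(u)$ has empty interior when $s<\bar s$ and $0<\|u\|<2$. Let $[z,z']\subset D_\ga$, $r:=4\|z-z'\|/\eps\in(0,1]$, and $s_0\in\Sigma(z)$ with $s_0<\bar s-1$. We claim that $\Sigma(z')$ meets $I:=[s_0-r,s_0+r]$. By subdividing longer segments, this gives \eqref{lip} with $L=4/\eps$ and with $\bar s-1-L\operatorname{diam}D_\ga$ in place of $\bar s$.

Suppose that $\Sigma(z')\cap I=\varnothing$. For $\la\in[0,1]$, put
\[
\mu_\la(s):=(\la-2|s-s_0|/r)_+,\qquad \zeta_\la(s):=z'+\mu_\la(s)(z-z').
\]
Each $\zeta_\la$ is $\eps$-Lipschitz with values in $D_\ga$. By compactness, there is a least $\la_*\in[0,1]$ for which some $s_*\in I$ belongs to $\Sigma(\zeta_{\la_*}(s_*))$. Necessarily $\mu_*:=\mu_{\la_*}(s_*)>0$, so $|s_*-s_0|<r/2$. Put $J:=[s_*-r/4,s_*+r/4]$. For $\la<\la_*$ and $s\in J$, the restriction of $\zeta_\la$ to $[s-r/4,s+r/4]\subset I$ is an $\eps$-arc. Hence
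\begin{equation}\label{free}
s\notin\Sigma\big(\zeta_\la(s)+(0,w)\big)\qquad(s\in J,\ 0\le\la<\la_*,\ \|w\|<\eps r/4).
\end{equation}
In case (i), taking $s=s_*$ and $\la$ close to $\la_*$ gives a contradiction.

In case (ii), choose $w$ with $\|w\|<\eps r/4$ such that $z_*:=\zeta_{\la_*}(s_*)+(0,w)$ lies in $D_\ga$ and $s_*\notin\Sigma(z_*)$. Put $\nu(s):=(\mu_*-4|s-s_*|/r)_+$. For $s\ne s_*$, either $\nu(s)=0$ or $\nu(s)<\mu_{\la_*}(s)$. In both cases, $\nu(s)=\mu_\la(s)$ for some $\la<\la_*$. By \eqref{free}, the function $s\mapsto z'+\nu(s)(z-z')+(0,w)$ on $J$ is an $\eps$-arc of radius $r/4$. For this arc, the left-hand side of \eqref{arc} is at most $\|w\|<\eps r/4$, a contradiction.

(iii) Suppose that an $\eps$-arc with $\zeta(s_0)\in D_{\ga'}$ and $s_0<\bar s-2$ violates \eqref{arc}. Then $s_0\in\Sigma(\zeta(s_0)+(0,w))$ for some $w$ with $\|w\|<\eps r$. Put $a:=\ln\|u(s_0)\|$. Replacing $\zeta,s_0,w,\eps$ by $e^{-a}\zeta(\cdot-a)$, $s_0+a$, $e^{-a}w$, $2\eps$, we may assume that $\|u(s_0)\|=1$ and $s_0<\bar s-1$.

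If $\eps$ is small in terms of $\ga,\ga',L$, then $B_{2\eps}(\zeta(s_0))\subset D_\ga$ and $L\eps\le1/2$. As in Nadler's fixed point theorem \cite{Nad}, repeated use of \eqref{lip} gives $s_{k+1}\in\Sigma(\zeta(s_k))$ with $|s_{k+1}-s_k|\le2^{-k-1}r$ for $k\ge0$. The limit $s$ satisfies $|s-s_0|\le r$ and $s\in\Sigma(\zeta(s))$, contrary to the definition of an arc.
\end{proof}

\section{Radii of subregularity}\label{Srad}

We use two constants, one defined by boundaries and the other by arcs:
\[
\srg_bF:=\liminf_{0\ne x\to0}\frac{d(0,\bd F(x))}{\|x\|},\qquad
\srg_aF:=\sup\{\ga>0\mid(A_\ga)\text{ holds}\}.
\]
Clearly $\ssrg F\le\srg_bF$. If $F$ has thin values, this is an equality, and Lemma~\ref{Lscale} gives
\begin{equation}\label{thin}
\srg_aF=\sup\{\ga>0\mid(L_\ga)\text{ holds}\}.
\end{equation}

\begin{theorem}\label{Trad}
Let $F:X\toto Y$ be a closed-graph mapping between Banach spaces, with $0\in F(0)$. Then
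\begin{gather}
\Rc F=\Rf F=\srg_bF,\label{calm}\\
\Rs F\le\srg_aF.\label{upper}
\end{gather}
If $X$ and $Y$ are Asplund, then \eqref{upper} is an equality. In that case, $F-f$ is subregular for every semismooth* function $f$ that is continuous near $0$ and satisfies $\clm f<\srg_aF$.
\end{theorem}

Formula \eqref{calm} accounts for the exceptional mapping in \cite[Example~5.10]{GK}. Stability under calm perturbations without strong subregularity requires $F(x)\supset B_{\ga\|x\|}(0)$ for a fixed $\ga>0$ and some arbitrarily small $x\ne0$.

Call a closed set $Q\subset Y$ \emph{nonseparating} if $B\setminus Q$ is nonempty and connected for every open ball $B\subset Y$. Examples are closed countable sets when $\dim Y\ge2$, compact sets when $\dim Y=\infty$, and closed subsets of $\R^n$ of topological dimension at most $n-2$ \cite[Chapter~IV]{HW}.

\begin{theorem}\label{Trig}
Let $F:X\toto Y$ be a closed-graph mapping between Banach spaces, with $0\in F(0)$. Suppose that one of the following holds:
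\begin{enumerate}
\item $F(x)$ is nonseparating for all $x\ne0$ near $0$;
\item $Y=X^*$, and $\ang{y,x}\ge0$ for all $(x,y)\in\gph F$ near the origin (for instance, $F$ is monotone);
\item $X$ is not Asplund, $Y=\R$, and $F$ is a continuous function on $X$.
\end{enumerate}
Then
\[
\Rc F=\Rf F=\Rs F=\ssrg F.
\]
\end{theorem}

The next example shows the limits of both theorems.

\begin{example}\label{Ex1}
Fix $y^*\in\Sp_{Y^*}$, and let
\[
F(x):=\{y\in Y\mid\ang{y^*,y}=\|x\|\sin\ln\|x\|\},\qquad F(0):=\ker y^*.
\]
The values are thin, and $\ssrg F=\Rf F=0$. For $u\ne0$, put $t:=\ang{y^*,v}/\|u\|$. Then
\[
\Sigma(u,v)=\{\arcsin t,\ \pi-\arcsin t\}+2\pi\mathbb Z-\ln\|u\|
\]
if $|t|\le1$, and $\Sigma(u,v)=\varnothing$ otherwise. Thus $(L_\ga)$ holds for $\ga<1$ and fails for $\ga>1$. By \eqref{thin}, $\srg_aF=1$.

If $X$ and $Y$ are Asplund, then $\Rs F=1$. So the dimension bound $n-2$ above cannot be raised. If $Y=\R$ and $X$ is not Asplund, then $\Rs F=0$ by Theorem~\ref{Trig}(iii). So equality in \eqref{upper} can fail on every non-Asplund domain.
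\end{example}

\begin{corollary}
For nonzero Banach spaces $X$ and $Y$, the following are equivalent:
\begin{enumerate}
\item some continuous $F:X\to Y$ with $F(0)=0$ has $\Rs F>0$ but is not strongly subregular;
\item some continuous $F:X\to Y$ with $F(0)=0$ has $\Rs F>\Rf F$;
\item $X$ is Asplund and $\dim Y=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Functions have thin values, so \eqref{calm} gives (i)$\Rightarrow$(ii). Parts (i) and (iii) of Theorem~\ref{Trig} give (ii)$\Rightarrow$(iii), and Example~\ref{Ex1} gives (iii)$\Rightarrow$(i).
\end{proof}

Theorem~\ref{Trig}(iii) does not extend to all set-valued mappings.

\begin{example}
Let $X$ be arbitrary, $l\in\Sp_{X^*}$, $U:=\{x\mid l(x)>\|x\|/2\}$, and $\varphi:=l\sin\ln l$ on $U$. Put $F(x):=\{\varphi(x)\}$ on $U$ and $F(x):=\R$ elsewhere. The graph is closed and $\srg_bF=0$. We show that $\Rs F\ge1/2$.

Let $f$ be firmly calm and semismooth*, with $F-f$ not subregular. The function $\theta(x):=d(f(x),F(x))$ is lower semicontinuous near $0$. Ekeland's principle gives $x_k\to0$ with $0<\theta(x_k)=o(\|x_k\|)$ such that $x_k$ locally minimizes $\theta+\|\cdot-x_k\|/k$. Then $x_k\in U$, and one of $\pm(-\nabla\varphi(x_k),1)$ is a $(1/k)$-normal to $\gph f$ at $(x_k,f(x_k))$. Hence $f(x_k)$ differs by $o(\|x_k\|)$ from both $\varphi(x_k)$ and $\ang{\nabla\varphi(x_k),x_k}$. This forces $\cos\ln l(x_k)\to0$ and $|f(x_k)|/l(x_k)\to1$, so $\clm f\ge1/2$.
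\end{example}

\section{Proofs of the estimates for the radii}\label{Sproof}

\subsection{Assembling perturbations}

As in \cite{GK,GK2}, our perturbations are sums of functions with disjoint supports. An \emph{$(\eps,\ga)$-block} for $F$ is a locally Lipschitz function $f:X\to Y$ with the following properties.
\begin{itemize}
\item[(B1)] $\|f(x)\|\le\ga\|x\|$ for all $x$, and $f$ vanishes near $0$ and outside $B_\eps(0)$.
\item[(B2)] There are $p\in B_\eps(0)$ and $0<\rho\le\|p\|/2$ such that $f(x)\notin F(x)$ on $B_\rho(p)$, and $d(f(p),F(p))\le\eps\rho$.
\end{itemize}
The block is \emph{$C$-flat} if, in addition,
\begin{itemize}
\item[(B3)] $|\ang{z^*,z}|\le C(\eps+\delta)\|z\|$ for all $\delta\in[0,1]$, $z\in\gph f$, and norm-one $\delta$-normals $z^*$ to $\gph f$ at $z$.
\end{itemize}

\begin{lemma}\label{Lglue}
If $(\eps,\ga)$-blocks exist for all small $\eps>0$, then $\Rf F\le\ga$. If they can be chosen $C$-flat with $C$ independent of $\eps$, then $\Rs F\le\ga$.
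\end{lemma}

\begin{proof}
Choose blocks $f_k$, with data $\eps_k,p_k,\rho_k$, so that $f_k$ vanishes on $B_{4\eps_{k+1}}(0)$ and $\|p_k\|>4\eps_{k+1}$. The sum $f:=\sum_kf_k$ equals $f_k$ on the open annulus $\eps_{k+1}<\|x\|<4\eps_k$, which contains $B_{\rho_k}(p_k)$. These annuli cover a punctured neighbourhood of $0$. So $f$ is firmly calm with $\clm f\le\ga$, and it is semismooth* under (B3). Finally, $d(p_k,(F-f)^{-1}(0))\ge\rho_k$, whereas $d(0,(F-f)(p_k))\le\eps_k\rho_k$.
\end{proof}

Suppose that $f$ has the properties of a block for $F_s$, with a larger ball $B_R(0)$ in place of $B_\eps(0)$. Then $x\mapsto e^sf(e^{-s}x)$ is a block for $F$ as soon as $e^sR<\eps$, and flatness is preserved. In all constructions below, $R$ depends only on $\eps$, while $s$ can be taken arbitrarily negative. We therefore work with $F_s$ and disregard this size restriction.

From now on, blocks are built for $\eps\in(0,1/8)$, using the Lipschitz cutoff
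\[
\chi(x):=\min\big\{1,(2-\eps\,|\ln\|x\||)_+\big\},\qquad\chi(0):=0.
\]
It is $\eps$-Lipschitz as a function of $\ln\|x\|$. Logarithmic interpolation is used for a similar purpose in \cite[Section~6.3]{GK}. In the first two constructions, property (B2) comes from raising a bump until it almost meets the graph.

\begin{lemma}\label{Lslide}
Let $U\subset X$, $\rho>0$, $w\in Y$, and let $b:X\to\R$ be bounded, with $B_\rho(x)\subset U$ whenever $b(x)\ne0$. Given $f_0:X\to Y$, put $f_\la:=f_0+\la bw$. Suppose that $f_0(x)\notin F(x)$ for all $x\in U$, and $f_1(x)\in F(x)$ for some $x\in U$. Then there are $\la\in[0,1]$ and $p$ with $b(p)\ne0$ such that $f_\la(x)\notin F(x)$ on $B_\rho(p)$ and $d(f_\la(p),F(p))\le\eps\rho$.
\end{lemma}

\begin{proof}
The set of $\la'\in[0,1]$ such that $f_{\la'}(p)\in F(p)$ for some $p\in U$ contains $1$ but not $0$. Choose $\la'$ in this set and $\la\in[0,1]$ outside it, with $|\la-\la'|\,\|w\|\sup|b|\le\eps\rho$. A point $p$ corresponding to $\la'$ has $b(p)\ne0$, since $f_0(p)\notin F(p)$. The remaining assertions follow.
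\end{proof}

\subsection{Calm and firmly calm perturbations}

We prove \eqref{calm}. Let $\clm f<c<\ga<\srg_bF$. For $x\ne0$ near $0$, the ball $B_{\ga\|x\|}(0)$ misses $\bd F(x)$, so it is either contained in $F(x)$ or disjoint from it. In the first case, $0\in(F-f)(x)$. In the second,
\[
d(0,(F-f)(x))\ge(\ga-c)\|x\|\ge(\ga-c)\,d(x,(F-f)^{-1}(0)).
\]
Thus $\Rc F\ge\srg_bF$.

Now let $\ga>\srg_bF$. For arbitrarily negative $s$, there are $u\in\Sp_X$ and $v\in\bd F_s(u)$ with $\|v\|<\ga$. Choose $w$ with $v-w\notin F_s(u)$ and $\|v\|+2\|w\|<\ga$. Put $f_0(x):=\chi(x)\|x\|(v-w)$. Since the graph is closed, there is a $\rho\in(0,1/4)$ with $f_0(x)\notin F_s(x)$ on $U:=B_{2\rho}(u)$. Apply Lemma~\ref{Lslide} to $F_s$ with $b(x):=\|x\|(1-\|x-u\|/\rho)_+$, noting that $f_1(u)=v\in F_s(u)$. This produces an $(\eps,\ga)$-block, and Lemma~\ref{Lglue} gives $\Rf F\le\ga$.

\subsection{Firmly calm semismooth* perturbations: the upper estimate}\label{Sup}

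We prove \eqref{upper}. Let $\ga>\srg_aF$. For each $\eps$, there are $\eps$-arcs with arbitrarily negative centres $s_0$ and $\zeta(s_0)\in D_\ga$ that violate \eqref{arc}. Passing to $F_{s_0}$, we assume $s_0=0$. Write $\zeta(0)=(u_0,v_0)$, and choose $w$ with
\[
v_0+w\in F(u_0),\qquad\|w\|<\eps r.
\]
Extend $\zeta$ to $\R$ by constants on both sides. Take $\alpha\in X^*$ with $\alpha(u_0)=1$ and $\|\alpha\|=1/\|u_0\|<2$. For a small $\theta>0$ and all $x$ with $\alpha(x)>0$, define
\begin{align*}
E(x)=(E_X(x),E_Y(x))&:=\alpha(x)\big(\zeta(\ln\alpha(x))-\zeta(0)\big),\\
b(x)&:=\alpha(x)\Big(1-\frac{2|\ln\alpha(x)|}{r}-\frac{\|x/\alpha(x)-u_0\|}{\theta}\Big)_+.
\end{align*}
Let both functions vanish where $\alpha(x)\le0$.

The function $a\mapsto a(\zeta(\ln a)-\zeta(0))$ is $2\eps$-Lipschitz on $(0,\infty)$, and its norm is at most $\eps a$. Hence $E$ is $4\eps$-Lipschitz and $\|E(x)\|\le2\eps\|x\|$. By the contraction principle, $\Psi(x):=x+E_X(x)$ is a bi-Lipschitz bijection of $X$. For $\la\in[0,1]$, put
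\[
h_\la:=\chi\cdot(\alpha v_0+E_Y+\la bw),\qquad f_\la:=h_\la\circ\Psi^{-1}.
\]
These functions are locally Lipschitz, vanish near $0$ and outside $B_{2e^{2/\eps}}(0)$, and satisfy
\begin{equation}\label{size}
\|f_\la(x)\|\le\frac{\ga+4\eps}{1-2\eps}\,\|x\|.
\end{equation}

For $|s|\le r$, we have $(\Psi,h_0)(e^su_0)=e^s\zeta(s)\notin\gph F$. This curve is compact. So, for small $\theta$, the function $(\Psi,h_0)$ avoids $\gph F$ on the tube
\[
T:=\{x\mid\alpha(x)>0,\ |\ln\alpha(x)|<r,\ \|x/\alpha(x)-u_0\|<2\theta\}.
\]
The set $\{b\ne0\}$ has positive distance from $X\setminus T$, and $f_1(u_0)=v_0+w\in F(u_0)$. Lemma~\ref{Lslide}, with $U=\Psi(T)$, the bump $(\chi b)\circ\Psi^{-1}$ and a small $\rho$, gives a $\la$ for which $f_\la$ satisfies (B2).

To check (B3), call a function $H$ \emph{$\eta$-homogeneous} if
\[
\|e^{-s}H(e^sx)-H(x)\|\le\eta|s|\,\|x\|\quad\text{for all }s,x.
\]
Directly from the definitions, $E$ is $2\eps$-homogeneous and $bw$ is $4\eps$-homogeneous. The factor multiplying $\chi$ in $h_\la$ has norm at most $(\ga+1)\|x\|$, so the cutoff adds at most $(\ga+1)\eps$ to the constant. Thus $(\Psi,h_\la)$ is $(\ga+9)\eps$-homogeneous.

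Let $z=(\Psi,h_\la)(x)$ and $z_s:=(\Psi,h_\la)(e^sx)\in\gph f_\la$. As $\|x\|\le2\|z\|$, we obtain
\begin{equation}\label{primal}
\|e^{-s}z_s-z\|\le\eta|s|\,\|z\|
\end{equation}
with $\eta:=2(\ga+9)\eps$. Hence $\|z_s-z-sz\|\le(\eta+o(1))|s|\,\|z\|$ as $s\to0$. Testing a norm-one $\delta$-normal $z^*$ on $z_s$, with both signs of $s$, gives
\[
|\ang{z^*,z}|\le\big(\eta+\delta(1+\eta)\big)\|z\|.
\]
This is (B3) with $C$ depending only on $\ga$. By \eqref{size} and Lemma~\ref{Lglue}, $\Rs F\le\ga'$ for every $\ga'>\ga$, which proves \eqref{upper}.

\subsection{The lower estimate}

We complete the proof of Theorem~\ref{Trad}. Let $X$ and $Y$ be Asplund, and let $f$ be semismooth* and continuous near $0$, with $\clm f<\ga<\srg_aF$. We first establish the following property.
\begin{itemize}
\item[(P)] For every $\eta>0$, every $z\in\gph f$ sufficiently close to $0$, and all sufficiently small $|s|$, there is a $z_s\in\gph f$ satisfying \eqref{primal}.
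\end{itemize}
Let $\Omega$ be a closed subset of $\gph f$ coinciding with it near $0$. Take a small $\delta$ corresponding to $\eta/4$ in the definition of semismoothness*. Suppose that
\[
d((1+a)z,\Omega)>(\eta/2)|a|\,\|z\|
\]
for some $z\in\Omega\cap B_{\delta/2}(0)$ and $|a|<1/3$. Apply (E1) to $d(\cdot,\Omega)$ on $[z,(1+a)z]$, and then (E2). We get a functional $z^*$ with $\|z^*\|\le1$ and $|\ang{z^*,z}|>(\eta/2)\|z\|$, which is an $(\eta\delta/2)$-normal to $\Omega$ at a point $z'$ with $\|z'-z\|\le3|a|\,\|z\|$. Since $\|z^*\|>\eta/2$, the functional $z^*/\|z^*\|$ is a $\delta$-normal. Thus $|\ang{z^*,z'}|\le(\eta/4)\|z'\|$, and consequently
\[
\eta/2<(\eta/4)(1+3|a|)+3|a|.
\]
This is impossible for small $|a|$. Taking $a=e^s-1$ proves (P).

Next we construct an arc by a continuation argument of the kind used in viability theory. Take $\eps\le1$ from $(A_\ga)$. Let $x_0$ be close to $0$, with $\rho:=d(x_0,(F-f)^{-1}(0))>0$. Put
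\[
s_0:=\ln\|x_0\|,\qquad r:=\frac{\rho}{4\|x_0\|}\le\frac14,\qquad z_0:=e^{-s_0}(x_0,f(x_0))\in D_\ga.
\]
If $\zeta=(u,v)$ is $\eps$-Lipschitz, $\zeta(s_0)=z_0$ and $|s-s_0|\le r$, then $\|\zeta(s)\|\le\ga+2$ and $\|e^su(s)-x_0\|\le2re^r\|x_0\|<\rho$. In particular,
\begin{equation}\label{avoid}
e^s\zeta(s)\in\gph f\quad\Longrightarrow\quad e^s\zeta(s)\notin\gph F.
\end{equation}

Consider all such functions $\zeta$, defined on intervals $[s_0,t]\subset[s_0,s_0+r]$, for which $e^s\zeta(s)\notin\gph F$ throughout and $e^t\zeta(t)\in\gph f$. Order them by extension. Every chain has an upper bound, by completeness, the local closedness of $\gph f$, and \eqref{avoid}. So there is a maximal element.

Suppose that its right endpoint $t$ is less than $s_0+r$. Apply (P) to $z=e^t\zeta(t)$ with $\eta=\eps/(\ga+2)$. For small $s>0$, put $\zeta(t+s):=e^{-t-s}z_s$ and interpolate linearly. The extension is $\eps$-Lipschitz, and it still avoids the closed set $\gph F$ when $s$ is small. This contradicts maximality.

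The same argument works to the left of $s_0$, and we obtain an $\eps$-arc of radius $r$. By \eqref{arc},
\[
d(f(x_0),F(x_0))\ge\eps r\|x_0\|=\eps\rho/4.
\]
Hence $F-f$ is subregular.\qed

\begin{remark}
The Asplund assumption served only to obtain (P), and the perturbations assembled in Section~\ref{Sup} satisfy (P). So in arbitrary Banach spaces, $\srg_aF$ is the exact radius for the class of firmly calm functions satisfying (P). Theorem~\ref{Trig}(iii) therefore depends on semismoothness* being defined through $\delta$-normals, as it is in \cite{GK}.
\end{remark}

\subsection{Nonseparating values and monotone mappings}

We prove parts (i) and (ii) of Theorem~\ref{Trig}. By Theorem~\ref{Trad}, it is enough to exclude the inequalities $\ssrg F<\ga<\srg_aF$. Suppose that they hold, and take $L,\bar s$ from Lemma~\ref{Lscale}(i). For arbitrarily negative $s_0$, there are $u\in\Sp_X$ and $v_0\in B_\ga(0)$ with $s_0\in\Sigma(u,v_0)$.

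In case (ii), choose $v\in B_\ga(0)$ with $\ang{v,u}<0$. By \eqref{lip}, $e^s(u,v)\in\gph F$ for some $s\le s_0+2L\ga$, contradicting the hypothesis.

In case (i), we may assume that $s_0<\bar s-1$, and that $F_s(u)$ is nonseparating for all $s<\bar s$. In particular, these sets have empty interior. Choose $v_1\in B_\ga(0)\setminus F_{s_0}(u)$ with $L\|v_1-v_0\|<1/2$. Then $d_0:=d(s_0,\Sigma(u,v_1))\in(0,1/2)$. Assume that $s_0+d_0\in\Sigma(u,v_1)$; the case of $s_0-d_0$ is symmetric.

Take a ball $B:=B_\eta(v_1)\subset B_\ga(0)$ with $3L\eta<d_0$. By \eqref{lip}, for $v\in B$ the number
\[
\sigma(v):=\min\big(\Sigma(u,v)\cap[s_0,\infty)\big)
\]
exists and differs from $s_0+d_0$ by at most $L\eta$. For $v,v'\in B$, the set $\Sigma(u,v')$ has a point within $L\|v-v'\|$ of $\sigma(v)$. That point exceeds $s_0+d_0-3L\eta>s_0$. Hence $\sigma(v')\le\sigma(v)+L\|v-v'\|$, and $\sigma$ is continuous.

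Since $v\in F_{\sigma(v)}(u)$ for all $v\in B$, the function $\sigma$ is not constant. Choose $s$ strictly between two of its values. The nonempty open sets $\{\sigma<s\}$ and $\{\sigma>s\}$ cover $B\setminus F_s(u)$. Both meet this set, because $F_s(u)$ has empty interior. So $B\setminus F_s(u)$ is disconnected, a contradiction.\qed

\subsection{Non-Asplund spaces}

Non-Asplund spaces admit rough norms \cite{LW}, which lead to closed sets without nontrivial Fr\'echet normals \cite{FM}. We need a two-sided form of roughness. Call $q:X\to\R$ a \emph{$c$-saddle function} if, for each $x$, there are arbitrarily short nonzero vectors $h_1,h_2$ such that, for both signs,
\[
q(x\pm h_1)\ge q(x)+c\|h_1\|,\qquad q(x\pm h_2)\le q(x)-c\|h_2\|.
\]

\begin{lemma}\label{Lsaddle}
\begin{enumerate}
\item Every non-Asplund Banach space carries an $80$-Lipschitz $5$-saddle function.
\item Let $q$ be a $\Lambda$-Lipschitz $1$-saddle function, $x\in X$ and $0\ne\xi\in X^*$. There are arbitrarily short $h\ne0$ with
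\[
q(x+h)=q(x),\qquad\ang{\xi,h}\ge\frac{\|\xi\|\,\|h\|}{2\Lambda+2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply (E4) to a closed separable subspace with nonseparable dual, and extend the functionals to $X$ with the same norms. For $i=0,1$, define the $1$-Lipschitz function
\[
P_i(x):=\inf_{N\text{ countable}}\ \sup_{\omega\in[i]\setminus N}\ang{e_\omega^*,x}.
\]
Fix $x$ and $\tau>0$. The set of $\omega\in[0]$ with $\ang{e^*_\omega,x}>P_0(x)-\tau/10$ is uncountable, so it has two distinct condensation points. Hence it has uncountable intersection with two disjoint cylinders $[t],[t']\subset[0]$.

Put $h:=\tau(e_t-e_{t'})$, so that $\|h\|\le4\tau$. The number $\ang{e^*_\omega,h}$ is at least $4\tau/5$ on $[t]$, at most $-4\tau/5$ on $[t']$, and at most $\tau/5$ in absolute value on $[1]$. Therefore
\[
P_0(x\pm h)\ge P_0(x)+7\tau/10,\qquad P_1(x\pm h)\le P_1(x)+\tau/5.
\]
The function $g:=40(P_0-P_1)$ thus satisfies $g(x\pm h)\ge g(x)+5\|h\|$. Exchanging $0$ and $1$ gives the other saddle inequality.

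(ii) Choose the signs of $h_1,h_2$ so that $\ang{\xi,h_i}\ge0$. Take $e\in\Sp_X$ with $\ang{\xi,e}\ge\|\xi\|/2$, and put $h_i':=h_i+\|h_i\|e/\Lambda$. Then $q(x+h_1')\ge q(x)\ge q(x+h_2')$. Both $h_i'$ satisfy the required inequality and have $\ang{\xi,h_i'}>0$. The same is then true of every point of $[h_1',h_2']$, and the intermediate value theorem provides $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Trig}(iii)]
Suppose, for a contradiction, that $\ssrg F<\ga_0<\ga<\Rs F$. By \eqref{upper} and Lemma~\ref{Lscale}(ii), condition $(L_\ga)$ holds with some $L,\bar s$. For arbitrarily negative $s_0$, there is a $u_0\in\Sp_X$ with $|F_{s_0}(u_0)|<\ga_0$. Choose $l\in X^*$ with $\|l\|<\ga_0$ and $l(u_0)=F_{s_0}(u_0)$, and put
\[
\Phi:=F-l,\qquad Z(u):=\Sigma(u,l(u))=\{s\mid\Phi(e^su)=0\}\quad(u\in\Sp_X).
\]
We will construct flat $(\eps,\ga)$-blocks for all small $\eps$.

\smallskip
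\emph{Step 1: zeros of $\Phi$ enclose a bounded body.}
Let $s_1\in Z(u_1)$ and $s_1<\bar s$. By continuity, $|F_s(u)|<\ga$ on $I\times N$, for an open interval $I\subset(-\infty,\bar s)$ containing $s_1$ and a neighbourhood $N$ of $u_1$ in $\Sp_X$. For $u\in N$, condition \eqref{lip} prevents the continuous function $s\mapsto F_s(u)$ from having a local extremum in $I$. So this function is injective on $I$, and
\begin{equation}\label{unique}
Z(u)\cap I\ \text{ has at most one point for each }u\in N.
\end{equation}

The space $X$ is infinite-dimensional, so (E3) provides a Lipschitz retraction $\pi$ of its closed unit ball onto $\Sp_X$. Put $\tilde Z:=Z\circ\pi$ and $L':=L(1+\ga)\operatorname{Lip}\pi$. By \eqref{lip},
\[
d(s,\tilde Z(x'))\le L'\|x-x'\|\quad\text{if }s\in\tilde Z(x),\ s<\bar s,\ \|x-x'\|<(2\operatorname{Lip}\pi)^{-1}.
\]
Together with \eqref{unique}, this shows that, near each of its points $(x,s)$ with $s<\bar s$, the closed set $\gph\tilde Z$ is the graph of an $L'$-Lipschitz function defined near $x$ in the ball.

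Take $s_0<\bar s-2L'-1$. Along each segment $x(\tau):=u_0+\tau(x-u_0)$, $0\le\tau\le1$, in the ball, the initial value $s_0$ then continues uniquely to a continuous selection $s(\tau)\in\tilde Z(x(\tau))$. Indeed, the selection is $2L'$-Lipschitz in $\tau$, so it stays below $\bar s-1$ and has a limit at the end of any interval of existence. Put $\sigma(x):=s(1)$.

The function $\sigma$ is continuous, by the usual monodromy argument. By compactness, there is an $\eta>0$ such that $\tilde Z(x')$ has at most one point in $(s(\tau)-\eta,s(\tau)+\eta)$ whenever $\|x'-x(\tau)\|<\eta$. Let $\hat x$ be close to $x$, with corresponding segment $\hat x(\tau)$. Then $\tilde Z(\hat x(\tau))$ has exactly one point in that interval, and it lies within $L'\|\hat x-x\|$ of $s(\tau)$. By closedness and uniqueness, this point depends continuously on $\tau$, and it equals $s_0$ at $\tau=0$. Hence $|\sigma(\hat x)-\sigma(x)|\le L'\|\hat x-x\|$.

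On $\Sp_X$ we have $\sigma(u)\in Z(u)$ and $|\sigma(u)-s_0|\le2L'$. The set
\[
K:=\{tu\mid u\in\Sp_X,\ 0\le t\le e^{\sigma(u)}\}
\]
is closed and bounded, with boundary $\Gamma:=\{e^{\sigma(u)}u\mid u\in\Sp_X\}$. The function $\Phi$ vanishes on $\Gamma$. By \eqref{unique}, each point of $\Gamma$ has a neighbourhood in which $\Phi$ has no zeros outside $\Gamma$.

\smallskip
\emph{Step 2: contact with a saddle function.}
Let $g$ be given by Lemma~\ref{Lsaddle}(i). By Ekeland's principle, there is an $a\in K$ with $g(x)\le g(a)+\|x-a\|$ on $K$. The saddle property excludes interior points, so $a\in\Gamma$. Put
\[
\psi(x):=g(x)-g(a)-2\|x-a\|.
\]
Then $\psi(x)\le-\|x-a\|$ on $K$.

Choose $R_0\in(0,\|a\|/2)$ such that, for $\|x-a\|\le R_0$, we have $|\Phi(x)|\le\eps\|x\|$, and $\Phi(x)=0$ only if $x\in\Gamma$. Let $V:=\{x\in K\setminus\Gamma\mid\|x-a\|\le R_0\}$. For $\nu>0$, define
\[
J:=\nu/|\Phi|-\psi\ \text{ on }V,\qquad J:=+\infty\ \text{ elsewhere}.
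\]
This function is lower semicontinuous, since it tends to $+\infty$ at points of $\Gamma$. Moreover, $J(x)\ge\|x-a\|$. As $a$ lies in the closure of $V$ and $\psi(a)=0$, we have $\inf J<R_0$ for small $\nu$.

Ekeland's principle gives a point $p$ with $J(p)<R_0$ and $J(x)\ge J(p)-\|x-p\|$ for all $x$. Then $p$ is interior to $V$, and near $p$,
\[
\frac{\nu}{|\Phi(x)|}\ge\frac{\nu}{|\Phi(p)|}+\psi(x)-\psi(p)-\|x-p\|.
\]
The negative of a block for $-F$ is a block for $F$. We may therefore change the signs of $F$ and $l$, and assume $\Phi(p)<0$. Apply the increasing function $t\mapsto-\nu/t$ to both sides and expand to first order. As $\psi$ is Lipschitz, the remainder is $O(\|x-p\|^2)$. With $M:=\Phi(p)^2/\nu$, we obtain
\begin{equation}\label{touch}
\Phi(x)\ge\Phi(p)+Mq(x)\ \text{ near }p,\qquad q(x):=\psi(x)-\psi(p)-2\|x-p\|.
\end{equation}
The difference $q-g$ is $4$-Lipschitz. So $q$ is a $\Lambda$-Lipschitz $1$-saddle function with $\Lambda:=84$, and $q(p)=0$.

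\smallskip
\emph{Step 3: the block.}
The norm $\|p\|\le e^{s_0+2L'}$ can be made arbitrarily small. Rescale $F$, $\Phi$ and $q$ so that $\|p\|=1$. This preserves \eqref{touch} and the stated properties of $q$, and now $|\Phi(p)|\le\eps$. Choose $\rho\in(0,1/4)$ such that \eqref{touch} holds on $B_\rho(p)$ and $\eps\ln(1/(2\rho))\ge M$. Define
\begin{gather*}
k(x):=\min\{1,(2-4\|x-p\|)_+\},\qquad
m(x):=\min\Big\{M,\ \eps\Big(\ln\frac1{2\|x-p\|}\Big)_+\Big\},\\
f:=\chi l+(\Phi(p)-\eps\rho)\,k+mq,
\end{gather*}
where $m(p):=M$. The function $f$ is locally Lipschitz. On $B_\rho(p)$ we have $\chi=k=1$ and $m=M$. By \eqref{touch}, $F-f\ge\eps\rho$ there, with equality at $p$. This is (B2).

Put $C_1:=\ga+2\Lambda+9$. The functions $k$ and $m$ vanish outside $B_{1/2}(p)$. Also $|\Phi(p)-\eps\rho|\le2\eps$, and $|mq|\le\Lambda\eps$ because $|q(x)|\le\Lambda\|x-p\|$. Hence
\begin{equation}\label{value}
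|f(x)-\chi(x)l(x)|\le C_1\eps\|x\|,
\end{equation}
which gives (B1) once $\ga_0+C_1\eps\le\ga$.

Fix $x\ne0$. The local Lipschitz moduli of $\chi$, $k$ and $m$ at $x$ are at most $\eps/\|x\|$, $4$ and $\eps/\|x-p\|$, respectively, and $m$ is constant near $p$. Consequently, for all sufficiently short $h$ with $q(x+h)=q(x)$,
\begin{equation}\label{level}
|f(x+h)-f(x)-\chi(x)l(h)|\le C_1\eps\|h\|.
\end{equation}
This bound does not involve $M$.

Let $(x^*,y^*)$ be a norm-one $\delta$-normal to $\gph f$ at $(x,f(x))$, and put $\xi:=x^*+y^*\chi(x)l$. For $h$ as in \eqref{level},
\[
\ang{\xi,h}\le\big(C_1\eps+(1+\ga+C_1)\delta+o(1)\big)\|h\|.
\]
By Lemma~\ref{Lsaddle}(ii), $\|\xi\|\le C_2(\eps+\delta)$, where $C_2:=(2\Lambda+2)(1+\ga+C_1)$. Together with \eqref{value}, this yields
\[
|\ang{x^*,x}+y^*f(x)|=\big|\ang{\xi,x}+y^*(f(x)-\chi(x)l(x))\big|\le(C_1+C_2)(\eps+\delta)\|x\|.
\]
Thus (B3) holds with a constant independent of $\eps$. Lemma~\ref{Lglue} gives $\Rs F\le\ga$, contradicting the choice of $\ga$. Hence $\Rs F\le\ssrg F$, and \eqref{calm} completes the proof.
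\end{proof}

\end{document}
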